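# The coverage cost of identifying tumor clones: a polynomial-time algorithm and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-coverage single-cell sequencing misses most of the mutations of each cell, and the clones of a tumor are especially hard to separate when they share almost all their mutations. Benfatti proposed density scores for this task, and asked whether the errors of the resulting algorithms have a statistical or a computational cause.

We locate both barriers for the underlying problem. We assume a fixed clonal structure, $m\to\infty$ cells, Poisson numbers of mutations with polynomially bounded means, no false positives, and a detection probability between $1/m$ and $(\ln^2 m)/m$. Let $\gamma$ be the fraction of cells in the smallest clone, and let
$$G(\gamma)=\frac{\gamma}{\gamma+(1-\gamma)\ln(1-\gamma)}.$$
All clones that any estimator can tell apart are separated exactly by a polynomial-time algorithm, if it is given $G(\gamma)$ times the coverage and a polylogarithmic factor more mutations. For every rational $\gamma\le 1/2$ we construct a tumor with two clones on which no smaller factor suffices for polynomial estimators of degree up to order $m/\ln^4 m$. The factor is $1/(1-\ln 2)\approx 3.26$ for two equal clones, and grows like $2/\gamma$.

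On the same tumors, the sets of a given linear size that maximize density are asymptotically unrelated to the clones, even at coverages where our algorithm makes no error.

# Chapter 1. Introduction

Section 1.1 presents the question, and Section 1.2 gives the model and our answer. Section 1.3 places the model in the applied literature, and Section 1.4 describes the remaining Chapters.

## 1.1 Introduction to the task

A clone is a group of tumor cells with the same mutations. When sequencing detects only a small fraction of these mutations, the clones have to be inferred from rare co-occurrences.

Benfatti [1] scores a set $S$ of cells by its *density*: the fraction of ones in the submatrix formed by $S$ and the set $x(S)$ of mutations seen in $S$. Among sets of a given size, subsets of a clone have the largest expected density. In experiments, however, the score degrades as the *overlap*, the fraction of mutations shared by the clones, increases. Weighting each mutation by the inverse of its count helps [1, Sections 4.1.2 and 5.1]. Section 5.7 of [1] then asks whether the remaining errors reflect a lack of information or the difficulty of the search.

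We study how far any score or algorithm can improve on these results. Under heavy overlap there are two distinct barriers, and we determine the largest possible ratio between them.

## 1.2 Data model and results

The set $C$ of $m$ cells is divided uniformly at random into $h\ge2$ clones $C_1,\dots,C_h$ of sizes $\pi_1m,\dots,\pi_hm$. The $\pi_a$ are positive rationals with common denominator $q$, and $m$ is a multiple of $q$. We put $\gamma=\min_a\pi_a$.

There are $k$ mutation clusters $V_1,\dots,V_k$. Cluster $V_t$ is carried by a non-empty union of clones $A_t$; these sets need not form a tree. The sizes $|V_t|$ are independent Poisson variables with means $n_t$, whereas in [1] they are fixed.

The matrix $D$ has a row for each cell and a column for each mutation, with the columns in random order. It is affected by *destructive noise*: each one survives independently with probability $\bar p=1-p$, and zeros never change. We call $\lambda=m\bar p$ the *coverage*.

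**Standing assumptions.** The clonal structure ($h$, $k$, the $\pi_a$, and which clones carry which clusters) is fixed, $m\to\infty$, and
$$1\le n_t\le m^{O(1)},\qquad 1\le\lambda\le\ln^2m .$$
Implicit constants may depend on the structure, and "w.h.p." means with probability tending to one.

Under these assumptions we prove the following.

1. **A factor $G(\gamma)$ always suffices** (Theorem 6.1.2). At coverage $G(\gamma)\lambda$, with all $n_t$ multiplied by a polylogarithmic factor, a polynomial-time algorithm exactly separates all clones that any estimator can tell apart at coverage $\lambda$. It needs no parameter of the model.

2. **No smaller factor suffices for low-degree estimators** (Theorem 6.2.1). Take two clones that share $m^{1+\beta+o(1)}$ mutations, and give the larger one slightly more than $m$ further mutations. At coverage $c\ln m$, exact recovery is possible for $c>\beta/\gamma$, and nothing can be recovered for $c<\beta/\gamma$. Polynomials of degree up to order $m/\ln^4m$ recover nothing for $c<G(\gamma)\beta/\gamma$, and our algorithm succeeds above this value.

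3. **Density reaches neither threshold** (Proposition 6.3.1). In that example, for every constant $c$, the maximizers of the scores of [1] among sets of a given linear size mix the clones in their overall proportions.

A low-degree bound is an unconditional statement about a class of estimators. It is standard evidence, but not a proof, that all polynomial-time algorithms fail.

## 1.3 Related work

Clones are usually reconstructed by fitting probabilistic models, such as mutation trees [2] or mixtures [3]. The sparse model without false positives comes from SBMClone [4], the baseline used in [1]. These methods are assessed by experiments. The theoretical results closest to ours are discussed in Chapter 3.

## 1.4 Outline

Chapter 2 defines the quantity that controls both barriers, and Chapter 3 compares it with earlier theory. Chapter 4 gives two algorithms, and Chapter 5 gives a lower bound for each. Chapter 6 derives the three results above, and Chapter 7 concludes.

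# Chapter 2. Column patterns and visible mutations

Section 2.1 rewrites the data as independent counts. Section 2.2 measures how well a mutation cluster stands out when part of the clonal composition is known.

## 2.1 Column patterns

The *pattern* of a column is the set $e\subseteq C$ of cells in which it has a one. Let $Y_e$ be the number of columns with pattern $e$. Given the clones, the $Y_e$ are independent Poisson variables with means
$$\mu_e=\sum_t\mu_{t,e},\qquad \mu_{t,e}=n_t\,p^{|A_t|}\,\theta^{|e|}\,\mathbf 1[e\subseteq A_t],\qquad \theta=\bar p/p. \tag{2.1}$$
We use throughout
$$L=\lceil10\ln^2m\rceil,\qquad \tau_0=m/L^3,\qquad \tau_1=mL^{h(3h+11)} .$$
A column has at least $r$ ones with probability at most $(3\lambda/r)^r$. Hence
$$\sum_{|e|>L-2h}\mu_e=m^{-\omega(1)}. \tag{2.2}$$

**Lemma 2.1.1.** *Let $Z_e$ be independent Poisson variables with means $\nu_e$. Let $H_e$ be symmetric $N\times N$ matrices with $\|H_e\|\le H$ and $\|\sum_e\nu_eH_e^2\|\le s^2$. For $x>0$, with probability at least $1-2N\exp(-x)$,*
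$$\Big\|\sum_e(Z_e-\nu_e)H_e\Big\|\le s\sqrt{2x}+Hx .$$

*Proof.* For binomial variables with the same means this follows from the matrix Bernstein inequality [5, Theorem 1.4]. Let the number of trials tend to infinity. □

## 2.2 Visibility of a mutation cluster

A *coarsening* is a partition of $C$ whose blocks are unions of clones. We write $P\preceq P'$ if $P'$ refines $P$. The extremes are $\bot=\{C\}$ and the partition $\top$ into clones. Cluster $t$ *cuts* a block $B$ if $\emptyset\ne A_t\cap B\ne B$.

**Definition 2.2.1** (Profile and visibility). The *profile* of a pattern $e$ with respect to a partition $P$ is $d=(|e\cap B|)_{B\in P}$, and we put $|d|=|e|$. For a coarsening $P$, let $a_t(d)$ be the expected number of columns of $V_t$ with profile $d$, and let $b(d)=\sum_ta_t(d)$. The *visibility* of cluster $t$ from $P$ is
$$W_t(P)=\sum_{d:\,b(d)>0}\frac{a_t(d)^2}{b(d)} .$$

Suppose each column is attributed to a cluster drawn from the posterior given its profile. Then $W_t(P)$ is the expected number of columns of $V_t$ that are attributed correctly. It depends only on which clones $P$ groups together, and not on the random assignment of the cells.

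Within a cluster, the coordinates $d_B$ are independent $\mathrm{Bin}(|A_t\cap B|,\bar p)$ variables. Writing $1_B$ for a unit vector, we get
$$a_t(d+1_B)=a_t(d)\,\theta\,\frac{|A_t\cap B|-d_B}{d_B+1}. \tag{2.3}$$
Moreover, for $|d|\le L$ the expected number of columns of profile $d$ that contain a given cell $i\in B$ is
$$\sum_{t:\,i\in A_t}a_t(d)\frac{d_B}{|A_t\cap B|}\le \frac{qL\,b(d)}m. \tag{2.4}$$

**Definition 2.2.2** (Closed coarsening). Let $\Phi_\tau(P)$ be the partition generated by the sets $A_t$ with $W_t(P)\ge\tau$. We call $P$ *$\tau$-closed* if $\Phi_\tau(P)\preceq P$, that is, if every cluster that cuts a block of $P$ has $W_t(P)<\tau$.

**Lemma 2.2.1.** *The iterates of $\Phi_\tau$ from $\bot$ increase to a fixed point $P^-_\tau$, and those from $\top$ decrease to a fixed point $P^+_\tau$. Every $\tau$-closed coarsening refines $P_\tau^-$. If $\tau\le\tau'$, then $P^+_{\tau'}\preceq P^+_\tau$.*

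*Proof.* Merging blocks merges profiles, and $(\sum a)^2/\sum b\le\sum a^2/b$ by Cauchy–Schwarz. Thus $W_t$ and $\Phi_\tau$ are monotone in $P$. Also $\Phi_{\tau'}(P)\preceq\Phi_\tau(P)$. All claims follow by induction on the number of iterations. □

We will show that $P^-$ describes what can be found by successive refinement, while $P^+$ describes what can be verified once it is guessed. The idea of comparing the fixed points reached from an uninformed and an informed start comes from statistical physics [6].

**Lemma 2.2.2.** *If $W_t(P)\ge m$, there is a profile $d$ with $|d|\le L$, with $d_B\ge2$ for every block $B$ that meets $A_t$, and with $a_t(d)^2/b(d)\ge W_t(P)/L^{3h+1}$.*

*Proof.* By (2.2), profiles with $|d|>L-2h$ contribute $o(1)$ to $W_t(P)$. There are at most $L^h$ other profiles, so one of them contributes at least $W_t(P)/(2L^h)$.

Let $B$ meet $A_t$, and put $z=\theta m/(d_B+1)\ge1/L$. By (2.3), adding $1_B$ to $d$ multiplies $b$ by at most $z$, and $a_t$ by $\Omega(z)$. So $a_t^2/b$ loses at most a factor $O(L)$. At most $2h$ such steps are needed. □

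# Chapter 3. Previous works

Sections 3.1 to 3.3 review three related lines of research and the ideas we take from them. Section 3.4 states what they leave open.

## 3.1 Bipartite block models

Our matrix is a bipartite stochastic block model. Florescu and Perkins [7], Ndaoud, Sigalla and Tsybakov [8], and Braun and Tyagi [9] cluster the rows of such matrices when there are many more columns than rows. In their settings a constant fraction of the columns is informative, and efficient methods reach the statistical limit up to logarithms. We borrow from them the use of a Gram matrix with its diagonal removed.

Our results agree with theirs. Since $n_t^2/\sum_un_u\le W_t(P)\le n_t$, visibility hardly depends on $P$ when all $n_t$ are comparable. The gap we study needs clusters of very different sizes.

## 3.2 Hypergraph block models

A column can be seen as a hyperedge on the cells. For two communities, Gu and Pandey [10] show that recovery below the Kesten–Stigum threshold is possible when the hyperedge size is fixed and at least seven, and the degree is large. This already suggests a computational gap. Fernandez, Stephan and Zhu [11] reach a Kesten–Stigum bound for a mixture of fixed hyperedge sizes by weighting the sizes. In our example the hyperedges have logarithmic size, and the gap becomes a power of $m$ in the number of columns.

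## 3.3 Low-degree lower bounds

The low-degree framework for estimation is due to Schramm and Wein [12]. Sohn and Wein [13] obtain sharp thresholds, for the block model up to degree $m^\delta$ with some $\delta>0$. Fu and Sohn [14] extend their method to hypergraphs of fixed edge size. Lemma 5.3.1 follows the strategy of [13]: expand orthogonally given the latent variables, then apply Cauchy–Schwarz. We construct the coefficients by an exploration modelled on cluster expansions, which handles growing hyperedges and nearly linear degree. Our estimators may use arbitrary functions of whole columns, as in Kunisky's coordinate degree [15].

For sparse Gaussian mixtures, Even, Giraud and Verzelen [16] trace a gap to the difference between selecting informative columns before and after clustering. The same mechanism is at work here. Even [17] finds a gap in the required fraction of observed entries, which grows with the number of clusters and is determined up to logarithms. Low-degree predictions are known to fail on some specially constructed problems [18].

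## 3.4 General considerations

Bounds that are tight up to logarithms in $\bar p$ cannot distinguish our two thresholds, which are both of order $(\ln m)/m$. The sharp hypergraph results above assume bounded column sizes. We know of no earlier result that gives the constants of these two thresholds, or that bounds their ratio over all clonal structures.

# Chapter 4. Proposed algorithms

Section 4.1 recovers $P^-_{\tau_1}$ in polynomial time, and Section 4.2 recovers $P^+_{\tau_1}$ by exhaustive search. Both algorithms take only $D$ as input. In this Chapter we condition on the clones.

## 4.1 Splitting algorithm

Instead of fixing one weight for each mutation, we examine each profile separately, and recompute the profiles after every split.

> **Algorithm 1: SPLIT_BY_PROFILE**
>
> 1. Discard the columns with more than $L$ ones. Assign each other column to one of two halves by a fair coin. Set $P=\{C\}$.
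> 2. For each block $B\in P$ with $|B|\ge2$, and each profile $d$ that occurs in the data, say $\hat b$ times:
>    - For distinct $i,j\in B$, let $M_{ij}$ and $M'_{ij}$ count the columns of profile $d$ that contain both cells, in the first and second half respectively. Set the diagonals to zero.
>    - Let $z$ maximize $z^{\mathsf T}Mz$ among unit vectors whose coordinates sum to zero. Obtain $\tilde z$ by setting to zero the coordinates with $|z_l|>L/\sqrt m$.
>    - Put $\Delta_{ij}=\sum_{l\in B\setminus\{i,j\}}(M'_{il}-M'_{jl})\tilde z_l$. Join $i$ and $j$ if $|\Delta_{ij}|\le L^4\sqrt{\hat b+m}\,/m$.
>    - If this graph is disconnected, replace $B$ by its components and restart step 2.
> 3. Return $P$.

There are fewer than $m$ splits, and each test is an eigenvector computation. The running time is therefore polynomial in the size of $D$.

**Proposition 4.1.1.** *W.h.p. Algorithm 1 returns a coarsening that refines $P^-_{\tau_1}$.*

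*Proof.* **Noise.** Fix a coarsening $P$, a block $B$, and a profile with $|d|\le L$. Write $b=b(d)$. A column $e$ adds to $M$ a matrix of norm at most $L$, whose square is dominated by $L^2\,\mathrm{diag}(\mathbf 1_{e\cap B})$. Given the first half, a column changes $\Delta_{ij}$ by at most $L^2/\sqrt m$, and only if it contains $i$ or $j$.

Let $\bar\Delta_{ij}$ be the mean of $\Delta_{ij}$ given the first half. Lemma 2.1.1 with $x=L$, together with (2.4), gives $\hat b+m=\Theta(b+m)$ and
$$\|M-\mathbb EM\|=O\Big(L^2\sqrt{\tfrac{b+m}m}\Big),\qquad |\Delta_{ij}-\bar\Delta_{ij}|=O\Big(\frac{L^3\sqrt{b+m}}m\Big). \tag{4.1}$$
By a union bound, w.h.p. these estimates hold for all $P,B,d,i,j$ at once.

If $i$ and $j$ are in the same clone, then $\bar\Delta_{ij}=0$, so they are joined. Hence the current partition is always a coarsening. By Lemma 2.2.1, it remains to show that the algorithm does not stop while a cluster $t$ with $W_t(P)\ge\tau_1$ cuts a block $B$.

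**Signal.** Take $d$ from Lemma 2.2.2, so that $a_t(d)\ge L^5\sqrt{mb}$. In particular $b\ge mL^{10}$, and this profile occurs in the data. For distinct $i,j\in B$,
$$\mathbb EM_{ij}=\sum_{u:\ i,j\in A_u}\kappa_u,\qquad \kappa_u=\frac{a_u(d)\,d_B(d_B-1)}{2\,|A_u\cap B|\,(|A_u\cap B|-1)} .$$
Let $K=\sum_u\kappa_u\mathbf 1_{A_u\cap B}\mathbf 1_{A_u\cap B}^{\mathsf T}$ and $\kappa=\sum_u\kappa_u$, where both sums run over the clusters that cut $B$. The entries of $K$ lie in $[0,\kappa]$, and
$$\kappa\ge a_t(d)/m^2\ge L^5\sqrt b\,/m^{3/2}. \tag{4.2}$$

Let $\kappa_0$ be the sum of $\kappa_u$ over the clusters with $A_u\supseteq B$. Every unit vector $w$ with zero sum satisfies
$$w^{\mathsf T}(\mathbb EM)w=w^{\mathsf T}Kw-\kappa_0+O(\kappa).$$
Take for $w$ the centered and normalized indicator of the cutting cluster with the largest $\kappa_u$. Every term of $K$ is positive semidefinite, so $w^{\mathsf T}Kw=\Omega(\kappa m)$. By (4.1) and (4.2), $\|M-\mathbb EM\|=o(\kappa m)$. Therefore $z^{\mathsf T}Kz=\Omega(\kappa m)$.

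Since $\|z\|_1\le\sqrt m$ and $\|z-\tilde z\|_1\le\sqrt m/L$, we also have $z^{\mathsf T}K\tilde z=\Omega(\kappa m)$. As $z$ has zero sum, the coordinates of $K\tilde z$ span a range $\Omega(\kappa\sqrt m)$. They are constant on clones, so they take at most $h$ values. Thus $B$ divides into two non-empty parts such that $|(K\tilde z)_i-(K\tilde z)_j|=\Omega(\kappa\sqrt m)$ whenever $i$ and $j$ are in different parts.

Finally, $\bar\Delta_{ij}=(K\tilde z)_i-(K\tilde z)_j+O(\kappa L/\sqrt m)$. By (4.1) and (4.2), $|\Delta_{ij}|=\Omega(L^5\sqrt b/m)$ for all such pairs. No edge joins the two parts, so $B$ is split. □

## 4.2 Exhaustive algorithm

Let $Q$ be any partition of $C$, and let $i\ne j$ be cells. For a $Q$-profile $d$ with $|d|<L$, put
$$N_{ij}(d)=\sum_{e\subseteq C\setminus\{i,j\}\text{ of profile }d}Y_{e\cup\{i\}} .$$

**Definition 4.2.1** (Certified partition). $Q$ *distinguishes* $i$ and $j$ if, for some such $d$,
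$$|N_{ij}(d)-N_{ji}(d)|>L^2\sqrt{N_{ij}(d)+N_{ji}(d)} .$$
It is *certified* if it distinguishes every two cells that lie in different blocks of $Q$.

> **Algorithm 2: CERTIFY_ALL**
>
> Enumerate the partitions of $C$, and return the common refinement of the certified ones.

**Proposition 4.2.1.** *W.h.p. Algorithm 2 returns a coarsening that refines $P^+_{\tau_1}$.*

*Proof.* **No certified partition splits a clone.** Fix $Q$ and two cells $i,j$ of the same clone. Then $N_{ij}(d)$ and $N_{ji}(d)$ are independent Poisson variables with equal means. Condition on their sum and apply Hoeffding's inequality. Since there are at most $(m+1)^L$ profiles, $Q$ distinguishes the pair with probability at most
$$2(m+1)^L\exp(-L^4/2)\le\exp(-L^4/3).$$

Finner's inequality [19] states that if each of a family of independent variables affects at most $L$ of the events $E_1,\dots,E_r$, then $\mathbb P[\bigcap E_s]\le\prod\mathbb P[E_s]^{1/L}$. A pattern of size at most $L$ meets at most $L$ disjoint pairs. Hence $Q$ distinguishes $r$ given disjoint same-clone pairs with probability at most $\exp(-rL^3/3)$.

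If $Q$ splits a clone, choose a maximal family of $r\ge1$ disjoint same-clone pairs that $Q$ separates. The remaining cells of each clone then lie in one block. So there are at most $m^{2r}\cdot m^{2r+h}$ choices of the family and of $Q$. The claim follows from
$$\sum_{r\ge1}m^{4r+h}\exp(-rL^3/3)=o(1).$$

**A refinement of $P^+_{\tau_1}$ is certified.** Put $\tau^{(s)}=mL^{s(3h+11)}$ for $0\le s\le h$. The $h+1$ coarsenings $P^+_{\tau^{(s)}}$ form a chain, so $P=P^+_{\tau^{(s)}}=P^+_{\tau^{(s+1)}}$ for some $s<h$. This $P$ refines $P^+_{\tau_1}$.

Let $i$ and $j$ lie in different blocks of $P$. Some cluster $t$ with $W_t(P)\ge\tau^{(s+1)}$ is carried by exactly one of them, say $i$, and hence by its whole block $B$. Lemma 2.2.2 gives $d$ with $a_t(d)^2\ge L^{10}\tau^{(s)}b$, where $b=b(d)\ge m$. A cluster $u$ that cuts $B$ has $W_u(P)<\tau^{(s)}$, and so $a_u(d)\le a_t(d)/L^5$.

Let $d'=d-1_B$. Let $\nu_u=\theta\sum_e\mu_{u,e}$, summing over the $e\subseteq C\setminus\{i,j\}$ of profile $d'$. Then
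$$\mathbb EN_{ij}(d')=\sum_{u:\,i\in A_u}\nu_u,\qquad \mathbb EN_{ji}(d')=\sum_{u:\,j\in A_u}\nu_u .$$
Since $d'_B\ge1$, we have $\nu_u=0$ unless $A_u$ meets $B$. In that case $\nu_u\le\theta a_u(d')=O(La_u(d)/m)$ by (2.3). Also $\nu_t=a_t(d)d_B/|B|\ge2a_t(d)/m$.

A cluster that contributes only to the second sum must cut $B$. Hence the two means differ by at least $a_t(d)/m\ge L^5\sqrt{b/m}$, and both are $O(Lb/m)$. By Lemma 2.1.1, w.h.p. for all pairs the two counts are within $O(L\sqrt{b/m})$ of their means. The threshold in Definition 4.2.1 is then $O(L^{5/2}\sqrt{b/m})$, so $P$ is certified. □

# Chapter 5. Lower bounds

Section 5.1 defines what it means to learn nothing beyond a coarsening. Section 5.2 proves this for $P^+_{\tau_0}$ and all estimators. Section 5.3 proves it for $P^-_{\tau_0}$ and low-degree estimators.

## 5.1 Advantage of an estimator

Fix a grouping of the clones, with coarsening $P$. We tell the estimator the block of $P$ of every cell, and call this information $\mathcal P$. Let $Z$ be the indicator that cells 1 and 2 are in the same clone.

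**Definition 5.1.1** (Advantage). Let
$$\mathrm{Adv}_R(P)=\sup\big\{\mathbb E\big[f\cdot(Z-\mathbb E[Z\mid\mathcal P])\big]:\ \mathbb Ef^2\le1\big\},$$
where, for each value of $\mathcal P$, the function $f$ is a polynomial of degree at most $R$ in the counts $Y_e$. In $\mathrm{Adv}_\infty(P)$ all functions of $(\mathcal P,Y)$ are allowed.

The square of the advantage is the largest reduction in mean squared error over the guess $\mathbb E[Z\mid\mathcal P]$, which ignores $D$. Degree $R$ includes every sum, over $R$-tuples of columns, of an arbitrary function of those columns. For example, the numerator and denominator of the weighted density have degree one. The estimator may depend on all parameters of the model.

To obtain independence, we generate the clones in two steps. First divide the cells uniformly into *groups* of size $q$. Then, independently in each group $g$, choose a uniform labelling $\xi_g$ that assigns $q\pi_a$ cells to clone $a$, for every $a$. The result has the required distribution.

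Let $\mathcal G$ consist of the groups and $\mathcal P$. Given $\mathcal G$, the $\xi_g$ are independent, and each is uniform on $J\le q!$ values. A cell of block $B$ lies in $A_t$ with probability $f_{t,B}=|A_t\cap B|/|B|$. Cells 1 and 2 are in different groups with probability $1-O(1/m)$, and in that case
$$\mathbb E[Z\mid\mathcal G]=\mathbb E[Z\mid\mathcal P]+O(1/m). \tag{5.1}$$

## 5.2 The statistical barrier

**Proposition 5.2.1.** $\mathrm{Adv}_\infty(P^+_{\tau_0})^2=O(1/L)$.

*Proof.* Let $P_0=\top$ and $P_{s+1}=\Phi_{\tau_0}(P_s)$. This sequence reaches $P=P^+_{\tau_0}$ within $h$ steps. Let $\mu^s_e$ be the average of $\mu$ over the patterns with the same $P_s$-profile as $e$. Then $\mu^0=\mu$, and $\mu^h$ is determined by $\mathcal P$.

The Kullback–Leibler divergence between the Poisson laws with means $\mu$ and $\mu^h$ is
$$\sum_e\mu_e\ln\frac{\mu_e}{\mu^h_e}=\sum_{s<h}\sum_e\mu^s_e\ln\frac{\mu^s_e}{\mu^{s+1}_e}. \tag{5.2}$$
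The equality holds because $\mu^s/\mu^{s+1}$ depends only on the $P_s$-profile.

Fix $s$, and write $\mu^s=v+y$, where $v$ is the contribution of the clusters with $W_t(P_s)\ge\tau_0$. Their carriers are unions of blocks of $P_{s+1}$, so $v_e$ depends only on the $P_{s+1}$-profile of $e$. For the other clusters, Cauchy–Schwarz gives $\sum_ey_e^2/\mu^s_e\le k^2\tau_0$.

The logarithmic Sobolev inequality for the uniform measure [20, Theorem A.1] implies the following. For $x_1,\dots,x_N\ge0$ with average $\bar x$, and any real $c$,
$$\sum_ix_i\ln(x_i/\bar x)\le3\ln N\sum_i(\sqrt{x_i}-c)^2 .$$
Apply it to $\mu^s$ on each $P_{s+1}$-profile, with $c=\sqrt{v_e}$, and use $(\sqrt{v+y}-\sqrt v)^2\le y^2/(v+y)$. Profiles with $|d|\le L$ have $N\le m^L$. The others have $N\le2^m$ and contribute $o(1)$ by (2.2). So (5.2) is $O(\tau_0L\ln m)=O(m/L)$.

The second law does not depend on $\xi$ given $\mathcal G$. Hence the mutual information satisfies $I(\xi;Y\mid\mathcal G)=O(m/L)$. Since the $\xi_g$ are independent, the quantities $I(\xi_g,\xi_{g'};Y\mid\mathcal G)$ sum to $O(m/L)$ over any family of disjoint pairs of groups. Their average over all pairs is therefore $O(1/L)$.

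By the symmetry among cells and Pinsker's inequality,
$$\mathbb E\big(\mathbb E[Z\mid\mathcal G,Y]-\mathbb E[Z\mid\mathcal G]\big)^2=O(1/L).$$
Together with (5.1), this proves the claim. □

## 5.3 The computational barrier

We first prove a general bound. Let $(\xi_g)$ be finitely many independent variables, each uniform on $J$ values. For each $e$ in a finite set, let $v_e>0$ be a constant, and let $X_e\ge0$ be a function of $(\xi_g)_{g\in\Gamma_e}$. Given $\xi$, let the $Y_e$ be independent Poisson variables with means $v_e+X_e(\xi)$. Let $\phi$ be a function of $(\xi_g)_{g\in\Gamma_0}$ with $\mathbb E\phi=0$ and $|\phi|\le1$.

For a tuple $\mathbf e=(e_1,\dots,e_r)$, write $\Gamma_i=\Gamma_{e_i}$. Call $\mathbf e$ *connected* if the intersection graph of $\Gamma_0,\dots,\Gamma_r$ is connected. Its *excess* is
$$s(\mathbf e)=\sum_{i=0}^r|\Gamma_i|-\Big|\bigcup_{i=0}^r\Gamma_i\Big| .$$
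A connected tuple has $s(\mathbf e)\ge r$.

**Lemma 5.3.1.** *Every polynomial $f(Y)$ of degree at most $R$ satisfies*
$$\mathbb E[\phi f]^2\le\mathbb E[f^2]\ \sum_{r=1}^R\frac1{r!}\sum_{(e_1,\dots,e_r)\text{ connected}}(4J)^{5s(\mathbf e)}\prod_{i=1}^r\frac{(\mathbb EX_{e_i})^2}{v_{e_i}} .$$

The bound involves $(\mathbb EX_e)^2$ and not $\mathbb E[X_e^2]$. For long columns these differ by a factor exponential in $|e|$, which is the source of the gap.

*Proof.* The plan is to visit the labels one at a time. Each is either averaged out, or pinned to a fixed value at the price of new derivatives.

**Derivatives.** Let $F(\mu)$ be the mean of $f$ under Poisson means $\mu$. It is a polynomial of degree at most $R$. Let $F_{\mathbf e}(\xi)$ be $\partial_{e_1}\cdots\partial_{e_r}F$ evaluated at $v+X(\xi)$. Parseval's identity for Charlier polynomials, applied given $\xi$, yields
$$\mathbb Ef^2=\sum_{r\ge0}\frac1{r!}\sum_{\mathbf e}\mathbb E\Big[F_{\mathbf e}^2\prod_i(v_{e_i}+X_{e_i})\Big]\ge\sum_{r\ge0}\frac1{r!}\sum_{\mathbf e}\|F_{\mathbf e}\|_2^2\prod_iv_{e_i}. \tag{5.3}$$

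**Expansion.** Fix a base value for each $\xi_g$. Let $\xi^{\mathcal U}$ be $\xi$ with the coordinates in $\mathcal U$ set to their base values.

A *state* consists of a set $\mathcal A$ of active indices, a disjoint set $\mathcal U$ of pinned indices, a function $\psi$ of $(\xi_g)_{g\in\mathcal A}$, and a list $\mathbf e$. Its *value* is $\mathbb E[\psi(\xi)F_{\mathbf e}(\xi^{\mathcal U})]$. We start from $\mathcal A=\Gamma_0$, $\mathcal U=\emptyset$, $\psi=\phi$ and the empty list. This state has value $\mathbb E[\phi f]$.

If $\mathcal A\ne\emptyset$, we *visit* its first element $g$ in a fixed order. Let $\mathcal U'=\mathcal U\cup\{g\}$, and let $\mathbb E_g$ average over $\xi_g$. Since $F_{\mathbf e}(\xi^{\mathcal U'})$ does not depend on $\xi_g$, the value equals
$$\mathbb E\big[(\mathbb E_g\psi)F_{\mathbf e}(\xi^{\mathcal U})\big]+\mathbb E\big[(\psi-\mathbb E_g\psi)\big(F_{\mathbf e}(\xi^{\mathcal U})-F_{\mathbf e}(\xi^{\mathcal U'})\big)\big].$$
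Expand the last difference by Taylor's formula around $v+X(\xi^{\mathcal U'})$. The value becomes a weighted sum of the values of the following states.

- *Release*, with weight one. Remove $g$ from $\mathcal A$, and replace $\psi$ by $\mathbb E_g\psi$.
- *Pin*, with weight $1/l!$, for every $l\ge1$ and every batch $(e'_1,\dots,e'_l)$ with $g\in\Gamma_{e'_j}$ for all $j$. Append the batch to the list, replace $\mathcal U$ by $\mathcal U'$, and replace $\mathcal A$ by $(\mathcal A\cup\bigcup_j\Gamma_{e'_j})\setminus\mathcal U'$. Replace $\psi$ by
$$\mathbb E_g\Big[(\psi-\mathbb E_g\psi)\prod_j\big(X_{e'_j}(\xi^{\mathcal U})-X_{e'_j}(\xi^{\mathcal U'})\big)\Big].$$

States whose list is longer than $R$ have value zero and are dropped. Every other run ends with $\mathcal A=\emptyset$, a constant $\psi$, and a connected list. The run with no pin has value zero, because $\mathbb E\phi=0$.

**Number of runs.** Consider a run with batches of sizes $l_1,l_2,\dots$ and total length $r$. Its list can be numbered by $1,\dots,r$, increasingly within each batch, in $r!/\prod l_j!$ ways. So we may sum over numbered runs, each with weight $1/r!$.

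Fix the resulting tuple $\mathbf e$, of excess $s$. Let $\nu_g$ be the number of $i\in\{0,\dots,r\}$ with $g\in\Gamma_i$. Call $g$ *shared* if $\nu_g\ge2$, and *private* if $\nu_g=1$. Then $\sum_{g\text{ shared}}\nu_g\le2s$.

Only shared indices can be pinned, and $g$ is visited at most $\nu_g$ times. A numbered run is determined by recording, for each shared $g$, whether it is pinned, at which visit, and which numbers form its batch. This gives at most $1+\nu_g2^{\nu_g}\le4^{\nu_g}$ options for $g$. Hence at most $16^s$ numbered runs produce $\mathbf e$.

**Value of a run.** Let $\hat X_i$ be the maximum of $X_{e_i}$ over its shared coordinates. Throughout the run, $|\psi|$ is at most $2^{|\mathcal U|}$ times the product of the listed $\hat X_i$, each averaged over its private coordinates released so far. Indeed, this bound involves no shared coordinate, and each private coordinate occurs in at most one factor, so a release preserves it. At a pin, $\psi-\mathbb E_g\psi$ costs a factor two, and each new difference is at most the corresponding $\hat X_i$ in absolute value.

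A maximum is at most a sum, so at the end
$$|\psi|\le2^r\prod_i\mathbb E\hat X_i\le2^rJ^{2s}\prod_i\mathbb EX_{e_i}.$$
The pinned coordinates take their base values with probability at least $J^{-r}$. Hence $|\mathbb EF_{\mathbf e}(\xi^{\mathcal U})|\le J^{r/2}\|F_{\mathbf e}\|_2$. Using $r\le s$, we obtain
$$|\mathbb E[\phi f]|\le\sum_{r=1}^R\frac1{r!}\sum_{\mathbf e\text{ connected}}(4J)^{5s(\mathbf e)/2}\,\|F_{\mathbf e}\|_2\prod_i\mathbb EX_{e_i}.$$
Cauchy–Schwarz and (5.3) complete the proof. □

**Proposition 5.3.2.** *If $R\le m/L^2$, then $\mathrm{Adv}_R(P^-_{\tau_0})^2=O(1/L)$.*

*Proof.* Let $P=P^-_{\tau_0}$. Write $\mu_e=v_e+X_e$, where $X_e$ is the contribution of the clusters that cut a block of $P$. Split $b(d)=v(d)+y(d)$ in the same way. If $N(d)$ is the number of patterns of profile $d$, each of them has $v_e=v(d)/N(d)$. Since $P$ is $\tau_0$-closed,
$$\sum_dy(d)^2/b(d)\le k^2\tau_0 .$$

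**Rare columns.** Call a profile, and its patterns, *rare* if $|d|>L$ or $y(d)\ge v(d)$, and *common* otherwise. By the last inequality and (2.2),
$$\sum_{d\text{ rare}}|d|\,b(d)=O(L\tau_0),\qquad w:=\sum_{d\text{ common}}\frac{y(d)^2}{v(d)}\le2k^2\tau_0 .$$
Call a group, and its cells, *exposed* if it meets a rare column. Let $\mathcal H$ consist of $\mathcal G$, the counts of all rare patterns, and the labellings of the exposed groups.

Given $\mathcal G$ and $\xi$, the likelihood of the rare counts is
$$\exp\Big(-\sum_{d\text{ rare}}b(d)\Big)\prod_{e\text{ rare}}\frac{\mu_e^{Y_e}}{Y_e!}.$$
The first factor is constant, and by (2.1) the second involves only exposed groups. So, given $\mathcal H$, the unexposed $\xi_g$ are still independent and uniform. Given also $\xi$, the common counts are still independent Poisson variables with means $v_e+X_e$.

The expected number of exposed cells is $O(m/L^2)$. Therefore, with probability $1-O(1/L)$, at most $m/L$ cells are exposed and cells 1 and 2 lie in two distinct unexposed groups. Call these groups $\Gamma_0$. The opposite event adds $O(L^{-1/2})$ to the advantage, by Cauchy–Schwarz.

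Fix a value of $\mathcal H$ in the likely event. We apply Lemma 5.3.1 to the common patterns, with $\phi=Z-\mathbb E[Z\mid\mathcal H]$, and with $\Gamma_e$ the set of unexposed groups that meet $e$. Here $\mathbb E[Z\mid\mathcal H]=\mathbb E[Z\mid\mathcal G]$. By (5.1), it suffices to show that the sum in the Lemma is $O(1/L)$.

**Means.** Let $e$ be common, with profile $d$. Since $|e|^2=o(m)$,
$$\mathbb P[e\subseteq A_t\mid\mathcal P]\ge\tfrac12\prod_Bf_{t,B}^{\,d_B}.$$
Now keep one cell of $e$ in each group of $\Gamma_e$. These cells have independent labels given $\mathcal H$, and every non-zero $f_{t,B}$ is at least $1/q$. Hence
$$\mathbb P[e\subseteq A_t\mid\mathcal H]\le q^{|e|-|\Gamma_e|}\prod_Bf_{t,B}^{\,d_B}.$$
As $\mathbb E[X_e\mid\mathcal P]=y(d)/N(d)$, we get $\mathbb E[X_e\mid\mathcal H]\le2q^{|e|-|\Gamma_e|}\,y(d)/N(d)$.

Draw $e_1,\dots,e_r$ independently, each by choosing a common profile with probability $y(d)^2/(wv(d))$ and then a uniform pattern with that profile. (If $w=0$ the sum vanishes.) With $\Lambda=\max\{(4J)^5,q^2\}$, the $r$-th term of the sum is at most
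$$\frac{(4w)^r}{r!}\ \mathbb E\Big[\mathbf 1[\mathbf e\text{ connected}]\ \Lambda^{s(\mathbf e)+\sum_{i\ge1}(|e_i|-|\Gamma_i|)}\Big]. \tag{5.4}$$

**Connected tuples.** The intersection graph of a connected tuple contains one of the $(r+1)^{r-1}$ trees on $\{0,\dots,r\}$. Fix such a tree, rooted at $0$. Draw the patterns with parents before children, one cell at a time.

Call a draw a *repeat* if its group is exposed, belongs to $\Gamma_0$, or was met by an earlier draw. The exponent in (5.4) is exactly the number of repeats.

Each draw is uniform over $\Omega(m)$ cells. At most $m/L+q(2+RL)=O(m/L)$ of them would be repeats, and at most $qL$ lie in the groups of the parent. One of the at most $L$ draws of a pattern must hit its parent. So, given all earlier patterns, each pattern contributes a factor at most
$$L\cdot O(L/m)\cdot\big(1+O(1/L)\big)^L=O(L^2/m).$$
Since $(r+1)^{r-1}/r!\le3^r$, the term (5.4) is at most $(O(wL^2/m))^r=(O(1/L))^r$. Summing over $r\ge1$ gives $O(1/L)$. □

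# Chapter 6. The cost in coverage

Section 6.1 bounds the ratio between the two barriers for every structure. Section 6.2 shows that two clones attain the bound, and Section 6.3 examines density on the same example. We write
$$\eta(x)=x+(1-x)\ln(1-x)=\sum_{j\ge2}\frac{x^j}{j(j-1)} .$$
Thus $G(\gamma)=\gamma/\eta(\gamma)$, and $\eta(x)/x$ is increasing.

## 6.1 A bound for every clonal structure

**Lemma 6.1.1.** *There is a constant $K_0$, depending only on the structure, with the following property. If $\lambda\ge1$ and $G(\gamma)\lambda\le\lambda'\le\ln^2m$, then for every $\tau>0$ the coarsening $P^-_\tau$ at coverage $\lambda'$ refines $P^+_{K_0\tau}$ at coverage $\lambda$.*

*Proof.* Let $P$ be $P^-_\tau$ at coverage $\lambda'$, and let $t$ cut a block of $P$. We show that $W_t(\top)=O(\tau)$ at coverage $\lambda$. For large $K_0$ this gives $P^+_{K_0\tau}\preceq\Phi_{K_0\tau}(\top)\preceq P$, as required.

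Let $\mathcal S$ be the set of clusters $u$ that cut no block of $P$ and have $A_u\supseteq A_t$. For these the inclusion is strict, so $x_u=|A_u\setminus A_t|/m\ge\gamma$. Put
$$H=1+\sum_{u\in\mathcal S}\frac{n_u}{n_t}\exp(-\lambda x_u).$$
At coverage $\lambda$, (2.1) gives $\mu_e\ge H\mu_{t,e}/2$ for every $e\subseteq A_t$. Hence $W_t(\top)\le2n_t/H$.

We now work at coverage $\lambda'$, with profiles taken with respect to $P$. Split $b=v+y$ as in Proposition 5.3.2. Since $y\ge a_t$, and $y^2/(y+v)$ increases with $y$,
$$k^2\tau\ge\sum_d\frac{y(d)^2}{y(d)+v(d)}\ge\sum_d\frac{a_t(d)^2}{a_t(d)+v(d)}. \tag{6.1}$$

Let $\alpha_B=|A_t\cap B|$. Call $d$ *typical* if $1\le d_B\le\bar p\alpha_B+1$ whenever $\alpha_B>0$, and $d_B=0$ otherwise. A binomial variable $X$ with mean $\nu$ has $\mathbb P[X\le\nu+1]\ge1/2$ and $\mathbb P[X=1]\ge\nu\,\mathbb P[X=0]$. Here $\nu\ge1/q$, so the typical profiles satisfy $\sum_da_t(d)=\Omega(n_t)$.

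Let $d$ be typical. A non-cutting cluster outside $\mathcal S$ misses a block with $\alpha_B>0$, so it does not contribute to $v(d)$. For $u\in\mathcal S$, with products and sums over the blocks with $\alpha_B>0$,
$$\frac{a_u(d)}{a_t(d)}=\frac{n_u}{n_t}\,p^{x_um}\prod_B\frac{\binom{|B|}{d_B}}{\binom{\alpha_B}{d_B}}=O\Big(\frac{n_u}{n_t}\Big)\exp\Big(-\lambda'x_u+\bar p\sum_B\alpha_B\ln\frac{|B|}{\alpha_B}\Big).$$
By concavity of the logarithm, and then because $|A_t|\le(1-x_u)m$,
$$\sum_B\alpha_B\ln\frac{|B|}{\alpha_B}\le|A_t|\ln\Big(1+\frac{x_um}{|A_t|}\Big)\le-m(1-x_u)\ln(1-x_u).$$
The exponent is therefore at most $-\lambda'\eta(x_u)$. This is at most $-\lambda x_u$, since $\eta(x_u)/x_u\ge1/G(\gamma)$.

Thus $a_t(d)+v(d)=O(H)\,a_t(d)$ for every typical $d$. By (6.1), $n_t/H=O(\tau)$. □

**Theorem 6.1.2.** *Under the standing assumptions, let $G(\gamma)\lambda\le\ln^2m$, and let $P$ be $P^+_{\tau_0}$ at coverage $\lambda$.*

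1. *At coverage $\lambda$ no estimator learns anything beyond $P$: $\mathrm{Adv}_\infty(P)\to0$.*
2. *At coverage $G(\gamma)\lambda$, with all $n_t$ multiplied by $K_0\tau_1/\tau_0=(\ln m)^{O(1)}$, w.h.p. Algorithm 1 returns a coarsening that refines $P$.*

*Proof.* The first claim is Proposition 5.2.1. Multiplying all $n_t$ by a common factor multiplies every visibility by that factor. After the multiplication, $P$ is therefore $P^+_{K_0\tau_1}$ at coverage $\lambda$. Apply Lemma 6.1.1 and Proposition 4.1.1. □

## 6.2 Two clones with heavy overlap

Our example has the shape of Figure 2.1 of [1], which is used there to motivate the weighted density.

**Definition 6.2.1** (Heavy-overlap tumor). Fix a rational $\gamma\in(0,1/2]$ and constants $\beta,c>0$. There are two clones, with $|C_1|=\gamma m$. Cluster $V_1$ is carried by both, and has $n_1=m^{1+\beta+o(1)}$. Cluster $V_2$ is carried only by $C_2$, and has $n_2=m^{1+o(1)}$, with $n_2/m$ growing faster than every power of $\ln m$. The coverage is $\lambda=c\ln m$.

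For instance, one may take $n_1=m^{1+\beta}$ and $n_2=m\exp(\sqrt{\ln m})$.

**Theorem 6.2.1.** *In a heavy-overlap tumor:*

1. *If $c<\beta/\gamma$, then $\mathrm{Adv}_\infty(\bot)\to0$.*
2. *If $c>\beta/\gamma$, then w.h.p. Algorithm 2 returns the two clones exactly.*
3. *If $c<\beta/\eta(\gamma)$, then $\mathrm{Adv}_R(\bot)\to0$ for all $R\le m/L^2$.*
4. *If $c>\beta/\eta(\gamma)$, then w.h.p. Algorithm 1 returns the two clones exactly.*

*Proof.* By (2.1),
$$W_2(\top)=\frac{n_2^2}{n_2+n_1p^{\gamma m}},\qquad n_1p^{\gamma m}=m^{1+\beta-c\gamma+o(1)} .$$
If $c<\beta/\gamma$, then $W_2(\top)<\tau_0$, so $P^+_{\tau_0}=\bot$. Proposition 5.2.1 gives the first claim.

If $c>\beta/\gamma$, then $W_2(\top)\sim n_2$, which exceeds every constant multiple of $\tau_1$. So $P^+_{\tau_1}=P^+_{K_0\tau_1}=\top$, and Proposition 4.2.1 gives the second claim. For the fourth, apply this observation to $c/G(\gamma)>\beta/\gamma$, and then use Lemma 6.1.1 and Proposition 4.1.1.

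For the third claim, a profile with respect to $\bot$ is a single number $d$, and
$$\frac{a_2(d)}{a_1(d)}\le\frac{n_2}{n_1}\,p^{-\gamma m}(1-\gamma)^d .$$
For $s\in(0,1]$ we have $a_2/(a_1+a_2)\le(a_2/a_1)^s$. Averaging over $d\sim\mathrm{Bin}((1-\gamma)m,\bar p)$ gives $W_2(\bot)\le m^{1+g(s)+o(1)}$, where
$$g(s)=-s\beta+c\Big(s\gamma-(1-\gamma)\big(1-(1-\gamma)^s\big)\Big).$$
Now $g(0)=0$ and $g'(0)=c\,\eta(\gamma)-\beta<0$. A small fixed $s$ therefore gives $W_2(\bot)<\tau_0$. So $P^-_{\tau_0}=\bot$, and Proposition 5.3.2 applies. □

**Corollary 6.2.1.1.** *Let $1\le G'<G(\gamma)$. There is a heavy-overlap tumor whose clones are exactly recoverable w.h.p. at coverage $\lambda$, while at coverage $G'\lambda$ we have $\mathrm{Adv}_R(\bot)\to0$ for all $R\le m/L^2$. This remains true if both $n_t$ are multiplied by any fixed power of $\ln m$.*

*Proof.* Choose $c>\beta/\gamma$ with $G'c<\beta/\eta(\gamma)$. Definition 6.2.1 is unaffected by polylogarithmic factors. □

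## 6.3 Density under heavy overlap

In our notation, the scores of [1] are
$$\delta_w(S)=\frac{\sum_ew_e\,|e\cap S|\,Y_e}{|S|\;T(S)},\qquad T(S)=\sum_{e\cap S\ne\emptyset}w_eY_e .$$
The plain density has $w_e=1$, and the weighted density has $w_e=1/|e|$; empty columns are ignored. The adjusted versions subtract a quantity that depends on $S$ only through $|S|$. They therefore have the same maximizers among sets of a given size.

**Proposition 6.3.1.** *Consider a heavy-overlap tumor with any $c>0$, and fix $\rho\in(0,1)$. For each of these scores, w.h.p. every maximizer $S$ among the sets of $\lfloor\rho m\rfloor$ cells satisfies $|S\cap C_1|=(\gamma+o(1))|S|$.*

*Proof.* We show that the score selects the cells in which many shared mutations happened to be detected. By (2.2) we may set $w_e=0$ for $|e|>L$. Let $\omega_i$ be the total weight of the columns of $V_1$ that contain cell $i$. Put $\varepsilon=\min\{c\rho,\beta\}/3$ and $E=m^{1+\beta/2-\varepsilon}$. All sets below have size $\lfloor\rho m\rfloor$, and all estimates hold w.h.p.

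Cluster $V_2$ contributes at most $m^{1+o(1)}\le E$ to the numerator and to $T(S)$. The contribution of $V_1$ to $T(S)$ is its total weight, which is $m^{1+\beta+o(1)}$, minus the weight of its columns that miss $S$. The latter weight has the same mean for all $S$, and the expected number of such columns is $m^{1+\beta-c\rho+o(1)}$.

Apply Lemma 2.1.1 with $x=m$, and take a union bound over the sets. We get $T(S)=\bar T+O(E)$ for all $S$, where $\bar T=m^{1+\beta+o(1)}$ does not depend on $S$. The numerator is at most $L\,T(S)$, so
$$\bar T\,|S|\,\delta_w(S)=\sum_{i\in S}\omega_i+O(LE).$$

Let $S^*$ consist of the cells with the largest $\omega_i$, with ties broken by index. It is independent of the clones, so $|S^*\cap C_1|=(\gamma+o(1))|S^*|$.

Let $S$ be a maximizer, and suppose that $r=|S\setminus S^*|\ge m/L$. The $r^2$ differences $\omega_i-\omega_j$, with $i\in S^*\setminus S$ and $j\in S\setminus S^*$, are non-negative and sum to $O(rLE)$. Hence at least $m^2/(2L^2)$ pairs of cells satisfy
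$$|\omega_i-\omega_j|=O(L^2E/m)=m^{\beta/2-\varepsilon+o(1)} .$$

For a fixed pair, $\omega_i-\omega_j$ is a centered linear combination of independent Poisson variables, with coefficients in $[-1,1]$ and variance $m^{\beta+o(1)}$. By the Berry–Esseen theorem, it is this small with probability at most $m^{-\varepsilon+o(1)}$. By Markov's inequality, w.h.p. there are fewer than $m^2/(2L^2)$ such pairs. So $r<m/L$, and the claim follows. □

**Remark.** This does not contradict the results of [1], which compare expected scores of fixed sets. The Proposition concerns global maximizers; we do not analyze the greedy algorithms of [1].

# Chapter 7. Conclusions

For a fixed clonal structure in the sparse regime, visibility locates both the statistical and the low-degree barrier, up to polylogarithmic factors in the number of mutations. In terms of coverage, the worst-case ratio between them is $G(\gamma)$. It is about $3.26$ for two equal clones, and about $19.3$ when the smallest clone holds a tenth of the cells.

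For the question raised in [1], heavy overlap produces three different obstacles. Below $c=\beta/\gamma$ the data are insufficient. Between $\beta/\gamma$ and $\beta/\eta(\gamma)$ they determine the clones, but polynomials of nearly linear degree learn nothing. Above $\beta/\eta(\gamma)$ the clones can be found in polynomial time, yet exact maximization of density at any given linear size still misses them.

The results are asymptotic, and the logarithmic factors are large, so we make no claim about performance on present datasets. It remains open to reduce these factors, to allow a growing number of clones, and to support the computational barrier by a reduction from a standard hard problem.
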